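# Near-Optimal Regret for Bandit Convex Optimization: The Separable and Laminar Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit convex optimization admits $\sqrt T$ regret, but known methods pay a higher power of the dimension $n$ than is needed for linear losses. In this paper, we close this gap for *separable* convex losses, the standard model of resource allocation. We obtain $\tilde O(n\sqrt T)$ regret on every compact convex domain, against an oblivious adversary that reveals only the total loss. No smoothness, Lipschitz, or curvature assumption is needed. For *laminar* convex minimization, our method runs in polynomial time. With $R$ indivisible resources, its regret is $\tilde O(\sqrt{n\min\{n,R\}T})$. A lower bound shows that these rates are minimax optimal up to logarithmic factors.

## 1 Introduction

Research on *bandit convex optimization* [12] asks how well a learner can minimize a sequence of convex losses while observing one function value per round. After the one-dimensional case was resolved [7], Bubeck, Lee, and Eldan [8] gave an efficient algorithm with $\mathrm{poly}(n)\sqrt T$ regret, up to logarithms. The best adversarial bounds we know of are $\tilde O(n^{2.5}\sqrt T)$ without computational restrictions [15] and $\tilde O(n^{3.5}\sqrt T)$ in polynomial time [13]. Even for a fixed loss observed with noise, the bound of [13] is $\tilde O(n^{1.5}\sqrt T)$ at best. For linear losses, the minimax rate is $\tilde\Theta(n\sqrt T)$ [6, 11].

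In this paper, we determine the minimax rate for the convex losses that arise in resource allocation. The simplest instance is

$$
f_t(x)=\sum_{i=1}^n g_{t,i}(x_i),\qquad x\ge0,\qquad \sum_{i=1}^n x_i=R, \tag{1}
$$

where the $g_{t,i}$ are unknown convex functions that may change every round. The learner divides a budget $R$ among $n$ activities and observes only their combined loss.

Two natural approaches fall short. Running a one-dimensional algorithm for each coordinate violates the budget. Treating each possible value of each $x_i$ as a feature yields a linear bandit, but its regret grows polynomially with the number of values. To our knowledge, it has remained open whether (1) can be learned at the linear rate.

### 1.1 Our contribution

We develop a framework for losses that are sums of $m$ unknown convex functions of known linear forms (Section 3). The learner samples a candidate and moves it toward the mean of the sampling distribution by a random factor. The resulting point is feasible, and convexity ensures that the move costs only a constant factor in regret. Our main observation is that, if the factor is a suitable *order statistic*, the expected loss is within $1/T$ of a linear function of $O(m\log^2(mT))$ known features.

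Section 4 applies the framework to laminar convex minimization, which extends (1) with costs and bounds on a hierarchy of groups. Section 5 proves matching lower bounds. Table 1 summarizes the results.

**Table 1.** Adversarial regret, omitting logarithmic factors. Here $K=\min\{n,R\}$, and † marks polynomial-time methods. The lower bounds hold for (1) once $T\ge n^2$, or $T\ge nK$ in the last row.

| Problem | Our results | Previous bounds | Lower bound |
|---|---|---|---|
| $m$ terms, any convex domain | $\sqrt{nmT}$ | $n^{2.5}\sqrt T$ [15] | |
| Separable, any convex domain | $n\sqrt T$ | $n^{2.5}\sqrt T$ [15] | $n\sqrt T$ |
| Laminar, divisible | $n\sqrt T$ † | $n^{2.5}\sqrt T$ [15]; $n^{3.5}\sqrt T$ † [13] | $n\sqrt T$ |
| Laminar, indivisible | $\sqrt{nKT}$ † | $\sqrt{nRKT}$ [6], or the row above with rounding | $\sqrt{nKT}$ |

The lower bounds use a fixed loss observed with noise. Hence our results also determine the stochastic minimax rates up to logarithmic factors.

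### 1.2 Related work

The closest work is [8]. Its one-dimensional algorithm plays a uniform point between a sample and the mean, and our Lemma 3.2 is essentially its convexity argument. In higher dimensions, that paper uses a different kernel and loses a large power of $n$. We keep the kernel supported on a segment and change its distribution to obtain a linear representation (Lemma 3.3). Given this representation, we use exponential weights with least-squares estimates, as in linear and combinatorial bandits [6, 9, 11]. Our exploration step adapts local search for volumetric spanners [5].

Other structured losses have been studied. Lattimore [16] obtains $\tilde O(n\sqrt T)$ regret for functions of a single unknown linear form. Akhavan and Tsybakov [2] study stochastic optimization of additive functions under smoothness and curvature conditions.

Much work on learning to allocate resources assumes separate feedback for each activity [10, 14]. With aggregate feedback, Achddou, Cappé, and Garivier [1] obtain $\tilde O(T^{2/3})$ regret by direct search. Oki and Sakaue [20] obtain $O(Rn^{1/3}T^{2/3})$ stochastic regret for M$^\natural$-concave rewards, a wider class of discrete objectives than ours. For offline laminar convex minimization, they also bound the running time by the $\ell_1$-error of a predicted solution [19]. Section 4 uses their formulation and prediction model.

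## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and write $x(Y)=\sum_{i\in Y}x_i$ for $Y\subseteq[n]$. Running times count operations on real numbers, including exponentials, floors, and uniform random draws.

### 2.1 Additive convex losses and bandit feedback

The learner knows a nonempty compact convex set $\mathcal X\subseteq\mathbb R^n$ and vectors $a_1,\dots,a_m$. We call $f:\mathcal X\to\mathbb R$ *additive convex* if
$$f(x)=\sum_{j=1}^m g_j(\langle a_j,x\rangle),$$
where each $g_j$ is convex on the range of $\langle a_j,\cdot\rangle$ over $\mathcal X$. The *separable* case is that in which the $a_j$ are the coordinate vectors.

**Assumption 2.1.** The losses $f_1,\dots,f_T:\mathcal X\to[0,1]$ are additive convex and fixed in advance. After playing $x_t$, the learner observes $Z_t\in[0,1]$, whose conditional mean given everything that precedes it is $f_t(x_t)$.

This includes exact feedback. The regret against $x$ is
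$$\mathrm{Reg}_T(x)=\mathbb E\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x)\bigr).$$

We may assume that no $\langle a_j,\cdot\rangle$ is constant on $\mathcal X$. Rescale it to an affine map $\xi_j$ from $\mathcal X$ onto $[0,1]$. Averaging $2m$ points that attain the endpoints gives $x^\circ\in\mathcal X$ with
$$\frac1{2m}\le\xi_j(x^\circ)\le1-\frac1{2m}\qquad(j\in[m]).$$

Assumption 2.1 bounds only the sum of the terms, but this also bounds their nonlinear parts.

**Lemma 2.2.** Every additive convex $f:\mathcal X\to[0,1]$ can be written as $f=A+\sum_jh_j\circ\xi_j$, where $A$ is affine in $(\xi_1,\dots,\xi_m)$ and each $h_j:[0,1]\to[-2,0]$ is convex. Moreover, for $\kappa>0$, $u\in[\kappa,1-\kappa]$, and $u'\in[0,1]$,
$$|h_j(u')-h_j(u)|\le 2|u'-u|/\kappa. \tag{2}$$

*Proof.* Subtract from each term its chord, so that $h_j(0)=h_j(1)=0$ and $h_j\le0$. Choose $x,x'\in\mathcal X$ with $\xi_j(x)=0$ and $\xi_j(x')=1$. The gap $\frac12f(x)+\frac12f(x')-f(\frac{x+x'}2)$ is at most one. It is a sum of nonnegative gaps, one of which is $-h_j(1/2)$. Thus $h_j(1/2)\ge-1$.

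For any $u\in[0,1]$, the point $1/2$ is a convex combination of $u$ and an endpoint, with weight at least $1/2$ on $u$. Hence $h_j(u)\ge2h_j(1/2)\ge-2$. Finally, the slope $(h_j(u')-h_j(u))/(u'-u)$ is nondecreasing in $u'$, and its absolute value at $u'=0,1$ is at most $2/\kappa$. ∎

### 2.2 Exponential weights and barycentric spanners

We use two known facts. The first is the usual bound for exponential weights (see, e.g., [6]).

**Proposition 2.3.** Let $p_1$ be a distribution on a finite set $\Pi$, let $\hat F_t:\Pi\to[-1/\eta,\infty)$, and let $p_{t+1}\propto p_te^{-\eta\hat F_t}$. Then every $x\in\Pi$ satisfies
$$\sum_t\bigl(\mathbb E_{p_t}\hat F_t-\hat F_t(x)\bigr)\le\frac{\ln(1/p_1(x))}\eta+\eta\sum_t\mathbb E_{p_t}\hat F_t^2.$$

**Proposition 2.4** ([4])**.** Let $S$ be a compact set spanning $\mathbb R^d$. With polynomially many operations and linear optimizations over $S$, one can find a basis contained in $S$ in which all points of $S$ have coordinates in $[-2,2]$.

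## 3 Contraction framework for additive convex bandits

We first compete with a finite set of candidates. Define
$$k=\lceil2\ln(2mT)\rceil,\qquad L=\lceil\log_2(4m^2T^2)\rceil,\qquad D=1+m+6kLm.$$
Thus $D=O(m\log^2(2mT))$.

**Theorem 3.1.** Let $p_1$ be a distribution on a finite set $\Pi\subseteq\mathcal X$, and let $\Lambda\ge0$. Under Assumption 2.1, Algorithm 1 satisfies
$$\mathrm{Reg}_T(x)\le18\sqrt{(\Lambda+4)DT}+3$$
for every $x\in\Pi$ with $p_1(x)\ge e^{-\Lambda}$.

The remaining parameters are
$$\eta=\sqrt{\frac{\Lambda+4}{5DT}},\qquad\gamma=4\eta D,\qquad Q=\lceil\eta^{-2}\rceil.$$
If $\gamma>1/2$, then $T\le4\sqrt{(\Lambda+4)DT}$, and the algorithm may play arbitrarily. We therefore assume $\gamma\le1/2$.

Let $U$ denote the $k$th smallest of $4k-1$ independent uniform points in $[0,1]$. Note that $\mathbb EU=1/4$.

> **Algorithm 1: Exponential weights with random contraction**
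>
> For $t=1,\dots,T$:
> 1. Set $c_t=(1-1/T)\,\mathbb E_{y\sim p_t}y+x^\circ/T$. Let $\phi=\phi_{c_t}$ be the feature map of Lemma 3.3.
> 2. Draw $y^1,\dots,y^Q$ independently from $p_t$.
> 3. Choose a list of $4D$ exploration points by Lemma 3.4. Let $q_t$ put weight $\eta$ on each of them and $(1-\gamma)/Q$ on each $y^i$. Set $V_t=\mathbb E_{q_t}\phi\phi^\top$.
> 4. Draw $y_t\sim q_t$ and an independent copy $U_t$ of $U$. Play $x_t=c_t+U_t(y_t-c_t)$ and observe $Z_t$.
> 5. Set $\hat F_t(y)=Z_t\,\phi(y)^\top V_t^{-1}\phi(y_t)$ and $p_{t+1}\propto p_te^{-\eta\hat F_t}$.

Inverses and determinants are taken on the linear span of $\phi(\Pi)$. Sections 3.1–3.3 supply the ingredients of the analysis, and Section 3.4 combines them.

### 3.1 Reducing to a smoothed loss via random contraction

Fix an additive convex $f:\mathcal X\to[0,1]$ and a distribution $p$ on $\Pi$ with mean $\bar y$. Put $\delta=1/T$ and
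$$c=(1-\delta)\bar y+\delta x^\circ,\qquad F(y)=\mathbb Ef\bigl(c+U(y-c)\bigr). \tag{3}$$
As in [8], it suffices to control regret for the smoothed loss $F$.

**Lemma 3.2.** For every $x\in\mathcal X$, we have $\mathbb E_pF-f(x)\le4\bigl(\mathbb E_pF-F(x)\bigr)+3/T$.

*Proof.* For $y\sim p$, the mean of $c+U(y-c)$ is $b=(1-\frac{3\delta}4)\bar y+\frac{3\delta}4x^\circ$. We have $c=(1-\delta')b+\delta'x^\circ$ with $\delta'=\delta/(4-3\delta)\le\delta$. Convexity and Jensen's inequality give $f(c)\le f(b)+\delta\le\mathbb E_pF+\delta$. Therefore
$$4F(x)\le3f(c)+f(x)\le3\mathbb E_pF+3\delta+f(x).$$
Rearranging proves the claim. ∎

### 3.2 Linearizing the smoothed loss via order statistics

The function $f$ has infinitely many degrees of freedom. The next lemma shows that $D$ parameters describe $F$ almost exactly.

**Lemma 3.3.** For each $c$ as in (3), there is an explicit map $\phi_c:\mathcal X\to\mathbb R^D$ with the following properties.

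- Each coordinate of $\phi_c(y)$ depends on at most one $\xi_j(y)$.
- For every additive convex $f:\mathcal X\to[0,1]$, some $\theta\in\mathbb R^D$ satisfies $|F(y)-\langle\theta,\phi_c(y)\rangle|\le1/T$ for all $y\in\mathcal X$.

*Proof.* Write $z_j=\xi_j(y)-\xi_j(c)\in[-1,1]$. The first $1+m$ features are $1,z_1,\dots,z_m$. For each $j\in[m]$, $\sigma\in\{\pm1\}$, $s\in[L]$, and $b\in\{k,\dots,4k-1\}$, add the feature
$$
\phi_{j,\sigma,s,b}(y)=
\begin{cases}
\Pr\bigl[\mathrm{Bin}(4k-1,\,2^{-s}/|z_j|)=b\bigr]&\text{if }2^{-s}<\sigma z_j\le2^{1-s},\\
0&\text{otherwise.}
\end{cases}
$$

Decompose $f$ by Lemma 2.2, and put $H_j(z)=h_j(\xi_j(c)+z)-h_j(\xi_j(c))$, so that $|H_j|\le2$. Then $F(y)$ is an affine function of $(z_1,\dots,z_m)$ plus $\sum_j\mathbb EH_j(Uz_j)$. The first $1+m$ features represent the affine part exactly. It remains to approximate each $\mathbb EH_j(Uz_j)$ within $1/(mT)$.

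Suppose that $2^{-s}<\sigma z_j\le2^{1-s}$ for some $\sigma$ and $s\in[L]$. The variable $U|z_j|$ is the $k$th smallest of $4k-1$ uniform points in $[0,|z_j|]$. Let $B$ count those that fall in $[0,2^{-s}]$. Then $\Pr[B=b]=\phi_{j,\sigma,s,b}(y)$ for $b\ge k$.

Conditioned on $B=b\ge k$, the variable $U|z_j|$ is distributed as the $k$th smallest of $b$ uniform points in $[0,2^{-s}]$. Call this variable $W_{s,b}$. Its distribution *does not depend on $y$*. We can therefore set
$$\theta_{j,\sigma,s,b}=\mathbb EH_j(\sigma W_{s,b}),$$
using zero if the feature vanishes on all of $\mathcal X$. Since $2^{-s}/|z_j|\ge1/2$, Hoeffding's inequality gives
$$\Bigl|\mathbb EH_j(Uz_j)-\sum_{b\ge k}\theta_{j,\sigma,s,b}\,\phi_{j,\sigma,s,b}(y)\Bigr|\le2\Pr[B<k]\le2e^{-k/2}\le\frac1{mT}.$$
The features of $j$ with other pairs $(\sigma,s)$ vanish at $y$.

In the remaining case, $|z_j|\le2^{-L}$, all the added features of $j$ vanish. Since $\xi_j(c)\in[\kappa,1-\kappa]$ for $\kappa=1/(2mT)$, inequality (2) gives $|H_j(Uz_j)|\le4mT\,2^{-L}\le1/(mT)$. ∎

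The same $U$ serves all $m$ terms, since only its marginal distribution enters each expectation. This is why the action stays on a segment inside $\mathcal X$, however the constraints couple the coordinates.

### 3.3 Finding exploration points via exchanges

We need estimates bounded by $1/\eta$. An optimal design would provide them, but computing one involves maximizing a quadratic form over $\phi(\Pi)$. We use a weaker condition that linear optimization can check.

**Lemma 3.4.** For any $y^1,\dots,y^Q\in\Pi$, there are $4D$ exploration points in $\Pi$ such that $V_t$ is invertible and
$$|\phi(y)^\top V_t^{-1}\phi(y')|\le1/\eta\qquad(y\in\Pi,\ y'\in\operatorname{supp}q_t). \tag{4}$$
They can be found with $\mathrm{poly}(n,D,Q)$ operations and linear optimizations over $\phi(\Pi)$.

*Proof.* Let $d\le D$ be the dimension of the span of $\phi(\Pi)$. We find this span by repeatedly optimizing, in both directions, along a basis of the orthogonal complement of the vectors found so far. Initialize the list with the basis from Proposition 2.4, repeating points to reach length $4D$. We work in the coordinates of this basis, which does not affect (4). Initially $V_t\succeq\eta I$.

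Checking (4) takes two linear optimizations for each $y'$. If it fails, the Cauchy–Schwarz inequality gives $w\in\{y,y'\}$ with $\eta\,\phi(w)^\top V_t^{-1}\phi(w)>1$. Add $w$ to the list. The matrix $V'=V_t+\eta\phi(w)\phi(w)^\top$ has $\det V'>2\det V_t$.

The sum of $\eta\,\phi^\top V'^{-1}\phi$ over the $4D+1$ listed points is at most $d$. Some term is therefore at most $1/4$, and removing that point multiplies the determinant by at least $3/4$.

Each exchange thus multiplies $\det V_t$ by more than $3/2$. The determinant starts at $\eta^d$ or more. It never exceeds $4^d$, because $\operatorname{tr}V_t\le4d$. Hence (4) holds after $O(D\log(4/\eta))$ exchanges. ∎

### 3.4 Regret analysis

*Proof of Theorem 3.1.* Fix a round and condition on the past. This fixes $p_t$, $\phi$, and the smoothed loss $F_t$ defined by (3).

*Bias.* By Lemma 3.3, $F_t=\langle\theta,\phi\rangle+\epsilon$ on $\Pi$, where $|\epsilon|\le1/T$. We may take $\theta$ in the span of $\phi(\Pi)$. Since $\mathbb E[Z_t\mid q_t,y_t]=F_t(y_t)$,
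$$\mathbb E[\hat F_t(y)\mid q_t]=\langle\theta,\phi(y)\rangle+\mathbb E_{y'\sim q_t}\bigl[\phi(y)^\top V_t^{-1}\phi(y')\,\epsilon(y')\bigr].$$
By (4), this differs from $F_t(y)$ by at most $(1+1/\eta)/T\le2/(\eta T)$.

*Second moment.* Put $\nu(y)=\phi(y)^\top V_t^{-1}\phi(y)$. Then
$$\mathbb E[\hat F_t(y)^2\mid q_t]\le\mathbb E_{y'\sim q_t}\bigl(\phi(y)^\top V_t^{-1}\phi(y')\bigr)^2=\nu(y).$$
The same identity and (4) show that $\nu(y)\le\eta^{-2}\le Q$.

Draw one more independent point $y^0\sim p_t$, and write $\phi_i=\phi(y^i)$. Using the pseudoinverse, define
$$G=\sum_{i=1}^Q\phi_i\phi_i^\top,\qquad h=\phi_0^\top(G+\phi_0\phi_0^\top)^+\phi_0.$$
The $Q+1$ points are exchangeable, and their leverage scores sum to at most $D$. Hence $\mathbb Eh\le D/(Q+1)$.

We have $\phi_0\phi_0^\top\preceq h(G+\phi_0\phi_0^\top)$ and $G\preceq2QV_t$. If $h\le1/2$, these give $\phi_0\phi_0^\top\preceq2hG\preceq4hQV_t$, so $\nu(y^0)\le4hQ$. If $h>1/2$, the same bound follows from $\nu(y^0)\le Q$. Consequently,
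$$\mathbb E\bigl[\mathbb E_{p_t}\hat F_t^2\bigr]\le\mathbb E\nu(y^0)\le4D.$$

*Summation.* Condition (4) allows us to apply Proposition 2.3. Taking expectations and inserting the two bounds gives
$$\mathbb E\sum_t\bigl(\mathbb E_{p_t}F_t-F_t(x)\bigr)\le\frac{\Lambda+4}\eta+4\eta DT.$$
Each $y^i$ has law $p_t$, so the conditional expectation of $f_t(x_t)$ given the past is at most $\mathbb E_{p_t}F_t+\gamma$. Lemma 3.2 now yields
$$\mathrm{Reg}_T(x)\le\frac{4(\Lambda+4)}\eta+20\eta DT+3=8\sqrt{5(\Lambda+4)DT}+3.\qquad∎$$

### 3.5 Regret bound for general convex domains

**Theorem 3.5.** Under Assumption 2.1, there is an algorithm with
$$\sup_{x\in\mathcal X}\mathrm{Reg}_T(x)=O\bigl(\sqrt{nmT}\log^{3/2}(2nmT)\bigr).$$
In particular, separable convex losses admit $O(n\sqrt T\log^{3/2}(2nT))$ regret.

*Proof.* Work in the affine hull of $\mathcal X$. By John's theorem, we may choose coordinates in which $\mathbb B\subseteq\mathcal X\subseteq n\mathbb B$, where $\mathbb B$ is the unit ball. Let $\Pi\subseteq\mathcal X$ be a $(1/T)$-net of size at most $(1+2nT)^n$.

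For each $x\in\mathcal X$, some $y\in\Pi$ equals $(1-1/T)x+b/T$ with $b\in\mathbb B$. Convexity gives $f_t(y)\le f_t(x)+1/T$ for all $t$. Apply Theorem 3.1 with uniform $p_1$ and $\Lambda=\ln|\Pi|$. ∎

## 4 Laminar convex minimization with bandit feedback

A family $\mathcal F$ of nonempty subsets of $[n]$ is *laminar* if any two of its members are nested or disjoint. We consider
$$
f_t(x)=\sum_{Y\in\mathcal F}g_{t,Y}(x(Y)),\qquad
\mathcal X=\{x\ge0: x([n])=R,\ \ell_Y\le x(Y)\le u_Y\ (Y\in\mathcal F)\},
$$
where the $g_{t,Y}$ are convex and $\mathcal X\neq\emptyset$. By adding sets with zero cost and trivial bounds, we may assume that $\mathcal F$ forms a binary tree with root $[n]$ and singleton leaves. Then $|\mathcal F|=2n-1$.

In the *divisible* problem, the action set is $\mathcal X$. In the *indivisible* problem, $R$ and the bounds are integers, and actions and comparators lie in $\mathcal X\cap\mathbb Z^n$. In that case, each $g_{t,Y}$ need only be defined on integers and have nondecreasing differences, and $f_t\in[0,1]$ is required only at feasible integer points.

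**Example: advertising.** A firm divides a daily budget among $n$ channels, grouped by medium and then by region. Returns diminish within each channel and each group. The response curves change from day to day, and the firm sees total sales without knowing which channel produced them. Negating and rescaling sales gives the problem above.

**Theorem 4.1.** The following bounds are achievable in $\mathrm{poly}(n,T)$ time.

1. For the divisible problem, the regret is $O(n\sqrt T\log^{3/2}(2nT))$.
2. For the indivisible problem, suppose that $\hat x\in\mathbb R^n$ and $\rho\ge1$ are given. The regret against every feasible $x$ with $\|x-\hat x\|_1\le\rho$ is
$$O\bigl(\sqrt{n\min\{n,\rho\}T}\log^{3/2}(2nT)\bigr).$$

Taking $\hat x=0$ and $\rho=R$ covers every comparator and gives the last row of Table 1. A more accurate prediction $\hat x$, feasible or not, gives a smaller bound. The next three subsections prove the theorem.

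### 4.1 Implementing the framework via dynamic programming

Call $\Pi$ *tree-structured* if its elements are the assignments of a label to each $Y\in\mathcal F$ that satisfy one given constraint per non-leaf vertex. Each constraint involves only that vertex and its two children. Each label has at most $S$ possible values and determines the corresponding $\xi_Y$.

Suppose also that $\ln p_1$ is a sum of functions of single labels. By Lemma 3.3, so is every linear function of $\phi$. Hence $p_t\propto\prod_Y\psi_Y(\lambda_Y)$ for known tables $\psi_Y$, where $\lambda_Y$ is the label of $Y$.

We use the sum-product version of the bottom-up convolution and top-down recovery in [19, Section 4.1]. Set $M_Y=\psi_Y$ at the leaves. For $Y$ with children $Y_1,Y_2$, set
$$M_Y(\lambda)=\psi_Y(\lambda)\sum_{(\lambda_1,\lambda_2)\text{ allowed with }\lambda}M_{Y_1}(\lambda_1)M_{Y_2}(\lambda_2).$$
A top-down pass then produces an exact sample from $p_t$, or all its marginals and hence its mean. The max-sum version optimizes any linear function of $\phi$. Each pass takes $O(nS^3)$ time.

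The ranges of the $x(Y)$ and the point $x^\circ$ are obtained once, by linear optimization over $\mathcal X$. This is a minimum-cost flow problem. Thus Algorithm 1 runs in $\mathrm{poly}(n,S,T)$ time.

### 4.2 Playing integer allocations via systematic rounding

Extend each $g_{t,Y}$ by linear interpolation, and denote the resulting loss by $\bar f_t$. Order the leaves so that every $Y\in\mathcal F$ is an interval. Given $x\in\mathcal X$, draw $W$ uniformly from $[0,1)$ and apply systematic sampling [17]:
$$\tilde x_i=\lfloor x_1+\dots+x_i+W\rfloor-\lfloor x_1+\dots+x_{i-1}+W\rfloor.$$

The sum over an interval telescopes. Thus $\tilde x(Y)\in\{\lfloor x(Y)\rfloor,\lceil x(Y)\rceil\}$ and $\mathbb E\tilde x(Y)=x(Y)$ for every $Y\in\mathcal F$. It follows that $\tilde x$ is feasible and $\mathbb Ef_t(\tilde x)=\bar f_t(x)$.

In particular, $\bar f_t$ takes values in $[0,1]$, and playing $\tilde x$ provides feedback satisfying Assumption 2.1 for $\bar f_t$. Every regret bound for $\bar f_t$ therefore transfers to the indivisible problem.

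For separable losses, this argument needs only that each point of the convex hull is an average of feasible coordinatewise roundings of itself. This property defines *integrally convex* sets, which include M-convex sets [18]. Theorem 3.5 thus gives $\tilde O(n\sqrt T)$ regret on all finite sets of this kind, without a running-time guarantee.

### 4.3 Choosing the candidate set

For part 1, Appendix A reduces the problem to one with a tree-structured candidate set and $S=\mathrm{poly}(n,T)$. Its logarithmic size is $O(n\log(2nT))$, so Theorem 3.1 gives the claim. By Section 4.2, this also proves part 2 when $\rho\ge n$.

Now let $\rho<n$, and let $\check x$ be a nearest integer vector to $\hat x$. As observed in [19], every integer $x$ satisfies $\|x-\check x\|_1\le2\|x-\hat x\|_1$, because $\|\hat x-\check x\|_1\le\|\hat x-x\|_1$. All relevant comparators therefore belong to
$$\Pi=\{x\in\mathcal X\cap\mathbb Z^n:|x(Y)-\check x(Y)|\le2\rho\ (Y\in\mathcal F)\}.$$
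We may assume that this set is nonempty. It is tree-structured with labels $x(Y)$ and $S\le4\rho+1$.

Take $p_1(x)\propto(2n+1)^{-\|x-\check x\|_1}$. These weights sum to $(1+1/n)^n\le e$ over all of $\mathbb Z^n$. Theorem 3.1 thus applies with $\Lambda=1+2\rho\ln(2n+1)$, which completes the proof of Theorem 4.1. ∎

## 5 Lower bound

We show that the bounds are tight already for (1), using the standard change-of-measure argument for bandits [3].

**Theorem 5.1.** Let $n\ge9$, let $R\ge1$ be an integer, and put $K=\min\{R,\lfloor n/9\rfloor\}$. For every learner for (1), even one that plays real vectors, there is a fixed separable convex loss with Bernoulli feedback on which its regret against an integer allocation is at least
$$\tfrac1{20}\min\{T,\sqrt{nKT}\}.$$

*Proof.* Let $b=\lfloor R/K\rfloor$ and $\chi_i(x)=\min\{x_i/b,1\}$. Every action satisfies $\sum_i\chi_i(x)\le R/b\le2K$. Put $\Delta=\frac1{10}\min\{1,\sqrt{nK/T}\}$. For $I\subseteq[n]$ with $|I|\le K$, define
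$$f_I(x)=\frac12-\frac\Delta K\sum_{i\in I}\chi_i(x).$$
This loss is separable convex, with values in $[0.4,0.5]$. If $|I|=K$, an integer allocation attains $1/2-\Delta$. The regret on $f_I$ is then
$$\Delta T\Bigl(1-\frac1K\sum_{i\in I}\mathbb E_IW_i\Bigr),\qquad W_i=\frac1T\sum_t\chi_i(x_t)\in[0,1]. \tag{5}$$

Fix $J$ with $|J|=K-1$. The average of $\mathbb E_JW_i$ over $i\notin J$ is at most
$$\frac{2K}{n-K+1}\le\alpha:=\frac{9K}{4n}\le\frac14.$$
Bernoulli distributions with means $u,v\in[0.4,0.5]$ have KL divergence at most $5(u-v)^2$. By the chain rule and $\chi_i^2\le\chi_i$, the laws of the interaction satisfy
$$\mathrm{KL}(\mathbb P_J\,\|\,\mathbb P_{J\cup\{i\}})\le5(\Delta/K)^2\,T\,\mathbb E_JW_i.$$
By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{J\cup\{i\}}W_i$ over $i\notin J$ is at most
$$\alpha+\frac\Delta K\sqrt{\frac{5T\alpha}2}\le\frac14+\Delta\sqrt{\frac{45T}{8nK}}\le\frac12.$$
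Averaging over $J$ shows that the mean of (5) over all $K$-subsets is at least $\Delta T/2$. ∎

In the divisible problem, we can rescale the budget to $R=n$, obtaining $\Omega(n\sqrt T)$ for $T\ge n^2$. Taking $R=\lfloor\rho\rfloor$ and $\hat x=0$ shows that the dependence on $\rho$ in Theorem 4.1 is also tight up to logarithms.

## 6 Conclusion and limitations

We have determined the minimax regret of separable and laminar convex bandits up to logarithmic factors. A random contraction by an order statistic reduces these problems to linear bandits of nearly the same dimension, and laminar structure makes the reduction efficient.

Several questions remain. A factor of $\log^{3/2}(nT)$ separates our upper and lower bounds. The guarantees concern expected regret against an oblivious adversary, and the linear forms must be known. The running time for laminar problems is a polynomial of high degree, and we give no efficient implementation for arbitrary convex domains. Finally, Lemma 3.3 relies on each term being univariate. We do not know whether a similar bound holds for sums of bivariate convex functions.

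## A Missing details in Section 4.3

The ranges of the sums $x(Y)$ may have very different lengths, so a common grid can be too large. We give each sum its own grid and repair the resulting inconsistencies. Assume that $\mathcal X$ is not a single point, and set
$$m=2n-1,\qquad\delta=\frac1T,\qquad\kappa=\frac1{2mT},\qquad\tau=\frac1{12m^4T^3}.$$

### A.1 Rounding and repair

Let $[\alpha_Y,\alpha_Y+w_Y]$ be the range of $x(Y)$ over $\mathcal X$, and call $w_Y$ its *width*. A vector belongs to $\mathcal X$ exactly when all its sums lie in these ranges.

For a non-leaf $Y$ with children $Y_1,Y_2$, and for $v\in\mathbb R^{\mathcal F}$, define
$$d_Y(v)=v_Y-v_{Y_1}-v_{Y_2},\qquad\omega_Y=\max\{w_Y,w_{Y_1},w_{Y_2}\}.$$
We call $d_Y(v)$ the *defect* at $Y$. If all defects vanish, then $v=(x(Y))_Y$ for a unique $x\in\mathbb R^n$, and we identify $v$ with $x$.

Give each set of positive width a label $\lambda_Y\in[0,1]$, and give the other sets the label zero. Put $v_Y(\lambda)=\alpha_Y+w_Y\lambda_Y$ and
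$$\mathcal X'=\{\lambda:|d_Y(v(\lambda))|\le3\tau\omega_Y\text{ for every non-leaf }Y\}.$$
Let $\Pi$ consist of the points of $\mathcal X'$ whose labels are multiples of $\tau$. This set is tree-structured with $S=1+1/\tau$, and $\ln|\Pi|=O(n\log(2nT))$.

**Lemma A.1.** If $\omega_Y>0$, we can find in polynomial time a vector $r^Y\in\{0,\pm1\}^{\mathcal F}$ that has defect one at $Y$, has defect zero elsewhere, and is supported on sets of width at least $\omega_Y/m$.

*Proof.* Identify each non-root set with the edge from its parent. Choose $E^*\in\{Y,Y_1,Y_2\}$ of width $\omega_Y$. It is not the root, whose width is zero. Choose $x,x'\in\mathcal X$ with $x(E^*)-x'(E^*)=\omega_Y$.

The differences $x(E)-x'(E)$ form a flow on the tree that is conserved at every non-leaf vertex. Decompose it into at most $m$ leaf-to-leaf paths that follow its directions. Some path through $E^*$ carries at least $\omega_Y/m$, so every edge on that path has at least this width. The path visits $Y$. Up to sign, the signed incidence vector of its portion from $Y$ to one end is the required vector. ∎

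Define the affine maps
$$u(\lambda)=v(\lambda)-\sum_{Y:\,\omega_Y>0}d_Y(v(\lambda))\,r^Y,\qquad P(\lambda)=(1-\delta)u(\lambda)+\delta x^\circ.$$
For $\lambda\in\mathcal X'$, the vector $u(\lambda)$ has no defects, and Lemma A.1 gives
$$|u_E(\lambda)-v_E(\lambda)|\le3\tau m^2w_E\qquad(E\in\mathcal F). \tag{6}$$
For $w_E>0$, put $\tilde\lambda_E=(1-\delta)\lambda_E+\delta\xi_E(x^\circ)\in[\kappa,1-\kappa]$. By (6),
$$|\xi_E(P(\lambda))-\tilde\lambda_E|\le3\tau m^2\le\kappa.$$
Sums of zero width keep their required values. Hence $P$ maps $\mathcal X'$ into $\mathcal X$.

### A.2 Transferring the regret bound

Write $f_t=A_t+\sum_Eh_{t,E}\circ\xi_E$ as in Lemma 2.2, and define
$$f'_t(\lambda)=A_t(P(\lambda))+\sum_{E:\,w_E>0}h_{t,E}(\tilde\lambda_E).$$
This function is separable convex in $\lambda$. By (2), on $\mathcal X'$ we have
$$|f'_t(\lambda)-f_t(P(\lambda))|\le m\cdot\frac2\kappa\cdot3\tau m^2=\frac1{T^2}. \tag{7}$$
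In particular, $(1+f'_t)/3$ takes values in $[0,1]$.

Run Algorithm 1 on $\mathcal X'$ with the uniform prior on $\Pi$. When it selects $\lambda_t$, play $P(\lambda_t)$, observe $Z_t$, and return to the algorithm a Bernoulli variable with mean $(1+Z_t)/3$.

Compare this with an ideal run whose Bernoulli feedback has mean $(1+f'_t(\lambda_t))/3$. By (7), the two runs can be coupled to agree throughout with probability at least $1-1/T$. Their expected regrets for $f'_t$ thus differ by $O(1)$. Applying Theorem 3.1 to the ideal run and using (7) again gives
$$\mathrm{Reg}_T(P(\lambda))=O\bigl(n\sqrt T\log^{3/2}(2nT)\bigr)\qquad(\lambda\in\Pi).$$

Finally, fix $x\in\mathcal X$ and obtain $\lambda$ by rounding each $\xi_E(x)$ down to a multiple of $\tau$. Then $|v_E(\lambda)-x(E)|\le\tau w_E$, so $\lambda\in\Pi$. We can write
$$P(\lambda)=(1-\delta)x+\delta b,\qquad b=x^\circ+\frac{1-\delta}\delta\bigl(u(\lambda)-x\bigr).$$
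By (6), $|b(E)-x^\circ(E)|\le4\tau m^2Tw_E\le w_E/(2m)$ for every $E$, so $b\in\mathcal X$. Convexity gives $f_t(P(\lambda))\le f_t(x)+1/T$. The regret against $x$ therefore exceeds that against $P(\lambda)$ by at most one, which proves part 1 of Theorem 4.1. ∎
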